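# On difference-based variance estimation on a grid: a short proof of the MSE expansion and the limit law

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short proof of the main result of Munk, Bissantz, Wagner and Freitag (2005), the first order MSE expansion and asymptotic normality of difference-based variance estimators on a $d$-dimensional grid with sides of comparable length. The errors are independent with common second and finite fourth moments, and identically distributed for the limit law. For $d\le 3$ the result covers all difference schemes and Hölder signals of exponent above $d/4$. For general $d$ it covers polynomial schemes of order above $d/4$ and signals with $\lceil d/4\rceil$ continuous derivatives, provided that for $d\ge5$ the design densities have $\lceil d/4\rceil-1$ continuous derivatives. The original statement omits this proviso, and an example shows that it is false for merely continuous densities. The proof rests on one identity for averages of orthogonal variables, which replaces both the fourth moment calculations and the central limit theorem for quadratic forms.

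## 1. Introduction

Many procedures for the nonparametric regression model
$$Y_i=g(t_i)+\varepsilon_i,\qquad t_i\in[0,1]^d, \tag{1}$$
need an estimate of the error variance $\sigma^2$ before $g$ has been fitted. Difference estimators provide one by averaging squared contrasts of neighbouring observations. They originate with von Neumann (1941) and Rice (1984). Contrasts of smallest asymptotic variance were studied by Hall et al. (1990, 1991) for $d=1,2$, and contrasts which remove polynomial trends by Kay (1988), Thompson et al. (1991) and Seifert et al. (1993), among others.

Munk et al. (2005), henceforth MBWF, treated grids of $N$ points in any dimension. Their main result consists of their Theorems 3 and 5. It says that the mean squared error (MSE) is $\tau^2/N+o(N^{-1})$, with an explicit $\tau^2$, and that $\sqrt N(\hat\sigma^2-\sigma^2)$ is asymptotically centred normal. This is asserted for sufficiently smooth signals, for all schemes if $d\le3$ and for polynomial schemes of sufficient order in general. Cai et al. (2009) carried the approach over to variance functions. Random designs, which we do not consider, have recently been studied by Aronow and Lopatto (2026) and Dobriban et al. (2026).

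The proofs known to us first compute the variance of a quadratic form, by summing fourth moments (Hall et al. (1991); MBWF) or from a trace formula (Dette et al. (1998)). Normality then needs a second argument, for which MBWF refer to de Jong (1987). We obtain both from one observation. The random part of the estimator is a fixed linear combination of averages of orthogonal variables, and such an average hardly changes when a vanishing fraction of its terms is deleted. Deleting the boundary of the grid gives the variance. Deleting thin corridors as well leaves a sum of independent terms, and this gives the limit law.

Our Theorem 3 is the main result of MBWF. Their printed statement cannot be proved literally, and three conditions have to be made explicit:

- The sides of the grid are of comparable length, as their proof assumes.
- Each polynomial scheme has order greater than $d/4$.
- For $d\ge5$ the design densities are smooth, as their Remark 1 requires for $d=1$.

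Section 4 shows that the statement becomes false if any one of these is omitted. We also obtain corrected forms of their bias expansion, for continuously differentiable signals, and of their optimality theorem, for configurations on lines. Kernel estimators are not discussed.

Section 2 recalls the case $d=1$ and explains the idea there. The results are stated in Section 3, and their proofs are collected in the Appendix.

## 2. The case $d=1$

A difference scheme of order $r$ is a vector $(d_0,\dots,d_r)$ with $\sum d_\kappa=0$ and $\sum d_\kappa^2=1$. Two families are in common use. Hall et al. (1990) showed that for every $r$ there is a scheme with
$$\sum_{\kappa=0}^{r-h}d_\kappa d_{\kappa+h}=-\frac1{2r},\qquad h=1,\dots,r, \tag{2}$$
called an *optimal* scheme. The *polynomial* scheme
$$d_\kappa=(-1)^\kappa\binom r\kappa\binom{2r}{r}^{-1/2},\qquad \kappa=0,\dots,r, \tag{3}$$
is a multiple of the $r$th difference, so it annihilates polynomials of degree less than $r$. Dai et al. (2022) discuss schemes between these two.

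The usual analysis writes the estimator as $Y'UY$, where $U$ is symmetric with trace one. With $\gamma_p=\sigma^{-p}E[\varepsilon_i^p]$, and $g$ standing for the vector of signal values, it starts from the formula (Dette et al. (1998))
$$\begin{aligned}MSE={}&(g'Ug)^2+4\sigma^2g'U^2g+4\sigma^3\gamma_3\,g'U\operatorname{diag}(U)\mathbf 1\\&+\sigma^4(\gamma_4-3)\operatorname{tr}\{\operatorname{diag}(U)^2\}+2\sigma^4\operatorname{tr}(U^2).\end{aligned} \tag{4}$$
We will not use (4). The following example shows what takes its place. Throughout, $\operatorname{Ave}_A$ denotes the arithmetic mean over a finite index set $A$.

EXAMPLE 1. For $g=0$, von Neumann's estimator $\hat\sigma^2=\frac12\operatorname{Ave}_{a<N}(Y_{a+1}-Y_a)^2$ satisfies
$$\hat\sigma^2-\sigma^2=\tfrac12\operatorname{Ave}_{a<N}(\varepsilon_a^2-\sigma^2)+\tfrac12\operatorname{Ave}_{a>1}(\varepsilon_a^2-\sigma^2)-\operatorname{Ave}_{a<N}\,\varepsilon_a\varepsilon_{a+1}.$$
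Each of the three averages has orthogonal terms. We may therefore take all three over one set $K$, containing all but $o(N)$ of the indices, at a mean squared cost of $o(N^{-1})$. The result is the average over $K$ of the orthogonal variables $\xi_a=\varepsilon_a^2-\sigma^2-\varepsilon_a\varepsilon_{a+1}$, whose variance is $\gamma_4\sigma^4$. If $K$ omits every $p$th index, with $p$ growing slowly, this average splits into independent blocks.

## 3. Arbitrary dimensions

Let model (1) be observed on $I=\times_{k=1}^d\{1,\dots,n_k\}$, and put $N=\#I$ and $n=\min_kn_k$. Limits are taken along a sequence of grids with $n\to\infty$, everything else being fixed. Let $f_1,\dots,f_d$ be probability densities on $[0,1]$, bounded away from zero, with distribution functions $F_k$. The inverses $Q_k=F_k^{-1}$ are then Lipschitz. The design points are
$$t_i=Q(x_i),\qquad x_i=(i_1/n_1,\dots,i_d/n_d),\qquad Q(x)=(Q_1(x_1),\dots,Q_d(x_d)). \tag{5}$$
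The errors are independent, with
$$E[\varepsilon_i]=0,\qquad E[\varepsilon_i^2]=\sigma^2,\qquad E[\varepsilon_i^4]=\gamma_4\sigma^4<\infty. \tag{6}$$
Conditions (5) and (6) are assumed from now on.

**Definition 1** (MBWF). *For $l=1,\dots,L$ let $J_l\subset\mathbb Z^d$ be finite, and let $(d^{(l)}_j)_{j\in J_l}$ have sum zero and sum of squares one. Put $R_l=\{i\in I:i+J_l\subset I\}$. For real weights $\mu_l$ with sum one, the difference estimator is*
$$\hat\sigma^2=\sum_{l=1}^L\mu_l\hat\sigma_l^2,\qquad \hat\sigma_l^2=\operatorname{Ave}_{i\in R_l}\Big(\sum_{j\in J_l}d_j^{(l)}Y_{i+j}\Big)^2. \tag{7}$$

We set $d_j^{(l)}=0$ for $j\notin J_l$. A scheme *annihilates* a polynomial $P$ on $\mathbb R^d$ if $\sum_jd^{(l)}_jP(j)=0$. The schemes of Section 2 are used on lines
$$J_l=\{j^{(l)}+\kappa s^{(l)}:\kappa=0,\dots,r_l\},\qquad s^{(l)}\in\mathbb Z^d\setminus\{0\}, \tag{8}$$
where (3) annihilates all polynomials of degree less than $r_l$.

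The effect of the signal is measured by
$$\Delta_i^{(l)}=\sum_jd_j^{(l)}g(t_{i+j}),\qquad b_l=\operatorname{Ave}_{i\in R_l}\big(\Delta_i^{(l)}\big)^2,\qquad b=\sum_l\mu_lb_l,$$
and that of the noise by
$$c_h=\sum_l\mu_l\sum_jd_j^{(l)}d_{j+h}^{(l)},\qquad \tau^2=\sigma^4\Big(\gamma_4-1+2\sum_{h\ne0}c_h^2\Big). \tag{9}$$
Note that $c_0=1$ and $c_{-h}=c_h$.

Fix an integer $w$ which bounds the absolute values of all coordinates of $j$ and $j-j'$, for $j,j'\in J_l$ and all $l$. The *interior* $B^\circ$ of a box $B\subset\mathbb Z^d$ is obtained by removing $w$ layers from each face. Write $h\succ0$ if the first non-zero coordinate of $h$ is positive, and define
$$\xi_a=\varepsilon_a^2-\sigma^2+2\sum_{h\succ0}c_h\,\varepsilon_a\varepsilon_{a+h},\qquad a\in I^\circ. \tag{10}$$

THEOREM 1. *Let $d\in\mathbb N$ and let $g$ be continuous. Then $E[\hat\sigma^2]=\sigma^2+b$, and for any sets $K\subset I^\circ$ with $\#K/N\to1$,*
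$$E\big[(\hat\sigma^2-\sigma^2-b-\operatorname{Ave}_K\xi)^2\big]=o(N^{-1}). \tag{11}$$
*Moreover,*
$$MSE[\hat\sigma^2]=b^2+\tau^2/N+o(N^{-1}). \tag{12}$$
*If the errors are identically distributed, then $\sqrt N(\hat\sigma^2-\sigma^2-b)$ converges in law to $\mathcal N(0,\tau^2)$.*

Thus the only remaining question is whether the number $b$ is $o(N^{-1/2})$. The next theorem gives its leading term. Let $v^{(l)}=\sum_jd_j^{(l)}j\in\mathbb R^d$ and $f(y)=\prod_kf_k(y_k)$. Let $\delta_l$ be the largest $1/n_k$ among those $k$ for which $j_k\neq0$ for some $j\in J_l$, so that $\delta_l\le1/n$.

THEOREM 2. *If $g\in C^{(1)}[0,1]^d$, then*
$$b_l=\int_{[0,1]^d}\Big(\sum_{k=1}^d\frac{v_k^{(l)}\,\partial_kg(y)}{n_kf_k(y_k)}\Big)^2f(y)\,dy+o(\delta_l^2). \tag{13}$$

On a line (8) we have $v^{(l)}=(\sum_\kappa\kappa d^{(l)}_\kappa)s^{(l)}$. For the uniform design, with equal $n_k$ or with $s^{(l)}$ the unit vector $e_l$, formula (13) therefore gives Theorem 4 of MBWF. For other designs the factors $1/f_k$ must be inserted in their formula.

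EXAMPLE 2. Let $n_1=\dots=n_d$, $L=d$ and $\mu_l>0$, and use optimal schemes in the directions $s^{(l)}=e_l$. This includes von Neumann's estimator. By (2),
$$\Big(\sum_\kappa\kappa d_\kappa\Big)^2=-\frac12\sum_{\kappa,\kappa'}(\kappa-\kappa')^2d_\kappa d_{\kappa'}=\frac{(r+1)(2r+1)}{12}>0.$$
Hence $n^2b\to\beta>0$ for every non-constant $g\in C^{(1)}[0,1]^d$. For identically distributed errors, Theorem 1 shows that $\sqrt N(\hat\sigma^2-\sigma^2)$ has the limit law $\mathcal N(\beta,\tau^2)$ if $d=4$, and tends to infinity in probability if $d\ge5$. This is the breakdown of the optimal schemes found by MBWF.

We come to the main result. Here $Lip_\gamma$ denotes the functions which are Hölder continuous with exponent $\gamma$.

THEOREM 3. *Let $N=O(n^d)$, and suppose that one of the following holds.*

*(a) $d\le3$ and $g\in Lip_\gamma[0,1]^d$ for some $\gamma>d/4$.*

*(b) Every scheme annihilates all polynomials of degree at most $d/4$, as (3) does when $r_l>d/4$. Further, $g\in C^{(m)}[0,1]^d$ with $m=\lceil d/4\rceil$ and, if $d\ge5$, every $f_k$ is in $C^{(m-1)}[0,1]$.*

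*Then*
$$MSE[\hat\sigma^2]=\frac{\sigma^4}{N}\Big(\gamma_4-1+2\sum_{h\ne0}\Big(\sum_{l=1}^L\mu_l\sum_jd_j^{(l)}d_{j+h}^{(l)}\Big)^2\Big)+o(N^{-1}). \tag{14}$$
*If the errors are identically distributed, then $\sqrt N(\hat\sigma^2-\sigma^2)$ converges in law to $\mathcal N(0,\tau^2)$.*

Case (a) is Theorem 3 of MBWF, and case (b) contains their Theorem 5 under the conditions listed in the introduction. The best constant in (14) for configurations on lines follows at once.

THEOREM 4. *Let $N=O(n^d)$ and assume (a). For all estimators supported on lines (8) with $\sum_lr_l=r$, (14) holds with $\tau^2\ge\sigma^4(\gamma_4-1+1/r)$. Equality is attained if the lines are pairwise non-parallel, $\mu_l=r_l/r$, and each scheme satisfies (2) with its own order $r_l$.*

REMARK 1. Identical distributions enter only through the central limit theorem for block sums of fixed size. If the $\varepsilon_i^4$ are uniformly integrable, so are the squares of these sums, and Lindeberg's theorem serves instead.

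The moments (6) alone do not give the limit law when the error law may vary. Let the errors have independent random signs and $\varepsilon_i^2=1+(B_i-\rho)/\sqrt{\rho(1-\rho)}$, with independent Bernoulli variables $B_i$ of mean $\rho=N^{-2}$. Then $\sigma^2=1$ and $\gamma_4=2$. With probability tending to one, however, all $\varepsilon_i^2$ equal the same number $1-O(N^{-1})$. For $g=0$ the limit law is thus the one for pure random signs, whose variance is $\tau^2-1$.

## 4. A comparison with earlier work

### 4.1. The proofs

For each pair of configurations, MBWF evaluate a sixfold sum of fourth moments and bound two further covariances which involve the signal. The conditions of de Jong's theorem then remain to be checked. The shortest earlier route known to us is through (4). It requires deriving that formula, locating the entries of $U$ away from the boundary, controlling the boundary rows and the two mixed terms, and again supplying a limit theorem for dependent variables.

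In the present proof each average in the expansion of (7) is treated on its own, so no covariance between two configurations is computed. Neither a matrix nor $\gamma_3$ appears, and $\tau^2$ is read off as the variance of the single variable (10). The boundary and the dependence are both removed by the same identity, (15) below. The only distributional limit theorem used is the one for independent, identically distributed summands.

The ingredients are classical. Reducing the sample variance of a linear process to orthogonal terms like (10) is the method of Phillips and Solo (1992). Chan (2022) represents difference estimators for time series through sample autocovariances. Hao et al. (2021) simplify moment calculations for $d=1$ by changing the estimator to a circular one. Separated blocks go back to Bernstein (1927) and Hoeffding and Robbins (1948). The Taylor argument for the bias is essentially that of Dette et al. (1998) and MBWF. What we add is the formulation (11) with a free set $K$, which lets one step do all the probabilistic work.

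### 4.2. The assumptions

The following examples show why our statements differ from the printed ones. By (12), the expansion (14) holds for a continuous signal if and only if $\sqrt Nb\to0$.

EXAMPLE 3. (Order of the scheme and shape of the grid.) Take the uniform design, $g(y)=y_1^r$, $L=1$, and the scheme (3) of order $r$ in direction $e_1$. Then
$$b=(r!)^2\binom{2r}r^{-1}n_1^{-2r},$$
so (14) holds exactly when $N=o(n_1^{4r})$. For $d\ge2$ it fails whenever $n_2\ge n_1^{4r}$. Some restriction on the shape of the grid is therefore needed.

On a cubic grid (14) holds exactly when $r>d/4$. MBWF require $r\ge[d/4]+1$, which is this condition if the bracket is the integer part. The strictly smaller integer described in their text would wrongly admit $r=d/4$. The condition also concerns each $r_l$ and not their sum, as von Neumann's estimator in Example 2 shows.

EXAMPLE 4. (Smoothness of the design.) Let $d\ge5$, $g(y)=y_1$ and
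$$Q_1(x)=x+\frac1{10}\sum_{\nu\ge2}\nu^{-2}2^{-\nu}\{\cos(2^\nu\pi x)-1\}.$$
Then $Q_1(0)=0$, $Q_1(1)=1$, and $Q_1'$ is continuous with $|Q_1'-1|\le1/4$. Hence $f_1$ is continuous and bounded away from zero. Take $L=1$, the scheme (3) of any order $r$ in direction $e_1$, and cubic grids with $n=2^\lambda\ge\max(4,2r)$.

At $x=i/n$ the terms with $\nu>\lambda$ vanish. The term $\nu=\lambda$ equals $\alpha\{(-1)^i-1\}$, where $\alpha=(10\lambda^2n)^{-1}$. The terms with $\nu<\lambda$ are, up to constants, sinusoids with frequencies in $(0,\pi)$ and periods dividing $n/2$.

The scheme multiplies $(-1)^i$ by $2^r\binom{2r}r^{-1/2}\ge1$. It maps all other terms to constants or to sinusoids of unchanged frequency, and these are orthogonal to $(-1)^i$ on $1\le i\le n/2$. The squared contrasts at these $n/2$ indices therefore sum to at least $\alpha^2n/2$, whence
$$b\ge\alpha^2/2=(200\lambda^4n^2)^{-1}.$$
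So $\sqrt Nb\to\infty$ for every $d\ge5$ and every $r$, although the signal is linear.

EXAMPLE 5. (Configurations with gaps.) Theorem 6 of MBWF asserts the bound of our Theorem 4 for arbitrary sets with $\#J_l=r_l+1$. Take $L=1$ and $J_1=\{0,e_1,2e_1,4e_1\}$, so that $r=3$, with weights $(2,2,-3,-1)/\sqrt{18}$. At the lags $e_1,\dots,4e_1$ the values of $c_h$ are $-(2,3,2,2)/18$. Hence
$$2\sum_{h\ne0}c_h^2=\frac7{27}<\frac13,$$
and the bound fails in that generality.

## 5. Conclusions

Under (5) and (6), and for any continuous signal, a difference estimator equals its mean plus an average of orthogonal variables, up to a mean squared error of $o(N^{-1})$. Its asymptotic variance and, for identically distributed errors, its normal limit follow from two choices of the set over which this average is taken. The threshold $d/4$, the shape of the grid and the smoothness of the design matter only for the bias. Under the conditions of Theorem 3 the bias is negligible, and the main result of MBWF follows.

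## 6. Appendix: Proofs

We use the following identity. Let $\eta_a$, $a\in A$, be orthogonal random variables with common second moment $V$, and let $\emptyset\neq K\subset A$. Then $E[(\operatorname{Ave}_K\eta)^2]=V/\#K$ and $E[\operatorname{Ave}_A\eta\cdot\operatorname{Ave}_K\eta]=V/\#A$, so that
$$E\big[(\operatorname{Ave}_A\eta-\operatorname{Ave}_K\eta)^2\big]=V\Big(\frac1{\#K}-\frac1{\#A}\Big). \tag{15}$$

**Proof of Theorem 1.** Put $\eta_a^0=\varepsilon_a^2-\sigma^2$, and $\eta_a^h=\varepsilon_a\varepsilon_{a+h}$ for $h\succ0$. These variables are centred and mutually orthogonal. Indeed, of any two of them, one involves an error which the other does not, and integrating over that error first gives zero. Their second moments are $(\gamma_4-1)\sigma^4$ for $h=0$ and $\sigma^4$ otherwise. Hence the $\xi_a=\eta_a^0+2\sum_{h\succ0}c_h\eta_a^h$ are orthogonal, with $E[\xi_a^2]=\tau^2$.

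Expanding the square in (7), and dropping the superscript $(l)$, we get
$$\begin{aligned}\hat\sigma_l^2-\sigma^2-b_l={}&2\sum_jd_j\operatorname{Ave}_{i\in R_l}\Delta_i\varepsilon_{i+j}\\&+\sum_jd_j^2\operatorname{Ave}_{R_l+j}\eta^0+2\sum_j\sum_{h\succ0}d_jd_{j+h}\operatorname{Ave}_{R_l+j}\eta^h,\end{aligned} \tag{16}$$
where $j$ and $j+h$ run through $J_l$. The right-hand side is centred, so the bias is $b$.

Since $g\circ Q$ is uniformly continuous and $\sum_jd_j=0$, we have $b_l\to0$. Each average in the first sum of (16) thus has second moment $\sigma^2b_l/\#R_l=o(N^{-1})$. For the other averages note that $K\subset I^\circ\subset R_l+j\subset I$. By (15), replacing $R_l+j$ by $K$ causes a mean squared error of at most
$$\gamma_4\sigma^4\big(1/\#K-1/N\big)=o(N^{-1}).$$
The number of averages is fixed. After the replacement, multiplying by $\mu_l$ and summing over $l$ turns the last two sums of (16) into $\operatorname{Ave}_K\xi$. This proves (11).

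Taking $K=I^\circ$ gives (12), because $\operatorname{Ave}_K\xi$ has variance $\tau^2/\#K$.

For the limit law, pack $\prod_k\lfloor n_k/p\rfloor$ disjoint cubes of side $p>2w$ into $I$, and let $K_p\subset I^\circ$ be the union of their interiors. The sum of the $\xi_a$ over the interior of a cube involves only the errors in that cube. These sums are therefore independent and identically distributed, with mean zero and variance $(p-2w)^d\tau^2$. For each fixed $p$ the classical central limit theorem gives
$$(\#K_p)^{1/2}\operatorname{Ave}_{K_p}\xi\to\mathcal N(0,\tau^2)\quad\text{in law.}$$
Weak convergence is metrizable, so by a diagonal argument this remains true if $p\le\sqrt n$ tends to infinity slowly enough. Then
$$\#K_p/N=\prod_k\frac{(p-2w)\lfloor n_k/p\rfloor}{n_k}\to1,$$
and (11) with $K=K_p$ completes the proof. □

**Proof of Theorem 2.** Drop the superscript $(l)$. Let $T$ be a random point with density $f$, and put $i(y)=(\lceil n_kF_k(y_k)\rceil)_{k\le d}$. Then $i(T)$ is uniform on $I$. Let $D(y)=\Delta_{i(y)}$ if $i(y)\in R_l$, and $D(y)=0$ otherwise, so that
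$$b_l=(N/\#R_l)\,E[D(T)^2].$$
Let $H(y)$ be the sum in brackets in (13). Both $D$ and $H$ are $O(\delta_l)$ uniformly in $y$, because $g\circ Q$ is Lipschitz and the $f_k$ are bounded away from zero.

For almost every $y\in(0,1)^d$ we have $F_k'(y_k)=f_k(y_k)$ for all $k$, and then $Q_k$ has derivative $1/f_k(y_k)$ at $F_k(y_k)$. Fix such a $y$. For large $n$ the index $i=i(y)$ lies in $R_l$, and $i_k/n_k$ is within $1/n_k$ of $F_k(y_k)$. Hence
$$Q_k\Big(\frac{i_k+j_k}{n_k}\Big)-Q_k\Big(\frac{i_k}{n_k}\Big)=\frac{j_k}{n_kf_k(y_k)}+o(n_k^{-1}),$$
with no error term if $j_k=0$. The mean value theorem and the continuity of $\nabla g$ give
$$D(y)=\sum_jd_j\{g(t_{i+j})-g(t_i)\}=H(y)+o(\delta_l).$$
By bounded convergence, $E[D(T)^2]=E[H(T)^2]+o(\delta_l^2)$. Since $N/\#R_l\to1$, (13) follows. □

**Proof of Theorem 3.** By Theorem 1 and $N=O(n^d)$, it suffices to show that $b_l=o(n^{-d/2})$ for each $l$. For $d\le3$, case (b) is contained in case (a). For $d=4$ the schemes annihilate linear functions, so $v^{(l)}=0$ and Theorem 2 gives $b_l=o(n^{-2})$.

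It remains to treat (a), and (b) with $d\ge5$. Put $G=g\circ Q$. In the first case $G\in Lip_\gamma$. In the second, $F_k\in C^{(m)}$ has a positive derivative, so $Q_k$ and $G$ are in $C^{(m)}$. Let $P_x$ be the Taylor polynomial of $G$ at $x$ of degree $\lfloor d/4\rfloor$, which in case (a) is the constant $G(x)$. Uniformly for $x,x+u\in[0,1]^d$,
$$G(x+u)-P_x(u)=o(|u|^{d/4})\qquad\text{as }u\to0.$$
Indeed, the remainder is $O(|u|^\gamma)$ in case (a). In case (b) it is $O(|u|^m)$ if $m>d/4$, and $o(|u|^m)$ if $m=d/4$, by uniform continuity of the $m$th derivatives.

Write $x_j=(j_1/n_1,\dots,j_d/n_d)$, which is $O(n^{-1})$ for $j\in J_l$. The scheme annihilates the polynomial $j\mapsto P_{x_i}(x_j)$. Therefore
$$\Delta_i^{(l)}=\sum_jd_j^{(l)}\{G(x_i+x_j)-P_{x_i}(x_j)\}=o(n^{-d/4})$$
uniformly in $i\in R_l$, and $b_l=o(n^{-d/2})$. □

**Proof of Theorem 4.** The expansion (14) holds by Theorem 3. We have $\sum_hc_h=\sum_l\mu_l(\sum_jd_j^{(l)})^2=0$, and hence $\sum_{h\ne0}c_h=-1$. Only the lags $\pm\kappa s^{(l)}$ with $1\le\kappa\le r_l$ contribute to this sum, and there are at most $2r$ of them. The Cauchy–Schwarz inequality gives $\sum_{h\ne0}c_h^2\ge1/(2r)$. For the estimator described in the theorem these $2r$ lags are distinct, and at each of them $c_h=-\mu_l/(2r_l)=-1/(2r)$. Thus equality holds. □
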